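# On the existence of approximate quasi-Nash equilibria in non-convex games with compact coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nash games on bounded, closed, convex subsets of Hilbert spaces. Each objective is the sum of a smooth compact coupling term and an own cost that is only required to have a Lipschitz gradient. First-order equilibria exist if the own costs are convex, and approximate ones exist if there is only one player. We show that the natural common generalization is false. There is a smooth two-player game with bilinear rank-one coupling, in which the second player chooses a single real number, that has no approximate quasi-Nash equilibria. Each of its regularized Nikaido–Isoda merit functions is bounded away from zero.

We also prove that approximate equilibria exist for arbitrary own costs in two cases: if the coupling has a potential with weights of either sign, which includes zero-sum games, and if each player acts on the others through one linear functional. For non-compact strategy sets with dense affine hull and $C^3$ couplings whose mixed second derivatives all have rank at least two, the first condition is necessary and sufficient for approximate equilibria to exist for all own costs. In dimension $d$, the counterexample yields a lower bound of $e^{cd}$ derivative queries at a fixed accuracy.

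**KEYWORDS**
quasi-Nash equilibria; non-convex games; infinite-dimensional spaces; Nikaido–Isoda function; Ekeland's principle; potential games; query complexity

**AMS CLASSIFICATION**
91A10; 90C48; 90C26; 49J35; 49J40; 68Q17

## 1. Introduction

This paper concerns the existence of first-order equilibria for non-convex Nash games in Hilbert spaces. For convex games, existence theory rests on fixed point theorems such as Glicksberg's [8]; see [9] for games with partial differential equation (PDE) constraints. Without convexity, one looks for points that satisfy the first-order conditions of all players. These are the quasi-Nash equilibria (QNE) of [16] or, under shared constraints, variational equilibria (VE). Ulbrich and Wachter [20] proved their existence on bounded, closed, convex sets for objectives $\frac\gamma2\|u^i\|^2+\tilde\theta_i(\iota u)$ with a compact linear operator $\iota$. With descent methods in view, they also described them as zeros of regularized Nikaido–Isoda merit functions, cf. [15, 21].

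Compactness serves two purposes in that model. It controls the interaction between the players, and it confines all non-convexity to a compact term. The second restriction excludes, for example, double-well control costs in $L^2$. We therefore consider

$$\theta_i(u)=g_i(u^i)+\tilde\theta_i(\iota u), \tag{1}$$

where the *own cost* $g_i$ is any function with a Lipschitz gradient. If all $g_i$ are convex, a QNE exists by the theory of pseudomonotone operators [4]. If there is one player, approximate stationary points exist by Ekeland's principle [7]. One may thus expect every game (1) to have approximate QNE. Minimizing a merit function presupposes at least this, since otherwise its infimum is positive.

The expectation fails, even if the only opponent has a scalar strategy and a strongly convex quadratic objective (Theorem 4.1). It is correct for two classes of couplings.

- The first class consists of the couplings with a *signed potential*, that is, a weighted potential whose weights may have either sign (Theorem 3.1).
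- In the second class, each player acts on the others through one linear functional (Theorem 3.3). The counterexample shows that two functionals are already too many.

Our main result, Theorem 4.3, gives a converse. Suppose that the strategy sets are non-compact with dense affine hull, and that the coupling is $C^3$ with all mixed second derivatives of rank at least two. Then approximate QNE exist for all own costs *if and only if* the coupling has a signed potential. We do not classify all couplings that violate the rank condition, and we do not treat non-compact couplings.

Using a shift to destroy fixed points goes back to Kakutani [11]. Lin and Sternfeld [12] constructed Lipschitz maps without approximate fixed points on all non-compact closed convex sets. Such maps lead to games with non-compact coupling. Our vector field is far more constrained, since it is a gradient plus a linear map of rank one. Its construction shows that Browder's continuation principle [5] fails for approximate stationary points in Hilbert space.

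On the positive side, Precup [17] combined Ekeland's principle with contraction hypotheses, which we do not need. Theorem 3.1 is related to the saddle point theorem [18], where one of the two subspaces is finite-dimensional, and to the linking theorem of [2], where the gradient is linear plus compact. The proof of Theorem 3.3 borrows the discrete action functional of Chaperon [6].

The obstruction persists quantitatively in finite dimensions. Exponential query lower bounds are known for Brouwer fixed points [10], with a Euclidean construction at constant accuracy in [19], and for min-max problems at inverse polynomial accuracy [3]. Theorem 5.1 uses the hidden path idea of [10] to obtain such a bound at constant accuracy against one scalar opponent.

Section 2 fixes the setting. Section 3 contains the two existence theorems. In Section 4 we give the counterexample and the characterization, and in Section 5 the query bound. The family of functions underlying the negative results is constructed in Appendix A.

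## 2. Preliminaries

There are $N$ players, indexed by $i\in[N]$. As usual, we write $u=(u^i,u^{-i})$. The following assumptions hold throughout.

**Assumption 2.1.**

- **(A1)** $U_i$ is a real Hilbert space and $X_i\subset U_i$ is nonempty, bounded, closed, and convex. We set $U=\prod_iU_i$ and $X=\prod_iX_i$.
- **(A2)** $\widetilde U_i$ is a normed space, $\iota_i:U_i\to\widetilde U_i$ is linear and compact, $\iota=(\iota_i)_i$, and $\tilde\theta_i$ is a $C^2$ function on $\widetilde U=\prod_i\widetilde U_i$. The functions $k_i=\tilde\theta_i\circ\iota$ form the *coupling*.
- **(A3)** The own cost $g_i:U_i\to\mathbb R$ is Fréchet differentiable, and its gradient is Lipschitz on bounded sets.

Player $i$ minimizes (1). The feasible set is $\mathcal X=X$, except in Theorem 3.3, where it is a closed convex subset of $X$. Since $\iota$ maps closed balls onto compact convex sets, the field $F(u)=(\nabla_i\theta_i(u))_i$ is bounded and Lipschitz on $X$.

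For a nonempty bounded convex set $K$, define

$$\operatorname{gap}_K(f,u)=\sup_{v\in K}(f,u-v).$$

This quantity is Lipschitz in $(f,u)$ on bounded sets, nonnegative for $u\in K$, and additive over Cartesian products. *Testing with $v$* means bounding it from below by $(f,u-v)$. We put

$$\Gamma(u)=\operatorname{gap}_{\mathcal X}(F(u),u),\qquad u\in\mathcal X .$$

The zeros of $\Gamma$ are the VE. For $\mathcal X=X$ they coincide with the QNE. We call the game *approximately solvable* if $\inf_{\mathcal X}\Gamma=0$.

Given $\alpha\ge0$ and a bounded linear operator $\iota_H$ from $U$ to a Hilbert space, the regularized Nikaido–Isoda merit function is $V_\alpha(u)=\sup_{v\in\mathcal X}\Psi_\alpha(u,v)$, where

$$\Psi_\alpha(u,v)=\sum_i\big[\theta_i(u)-\theta_i(v^i,u^{-i})\big]-\tfrac\alpha2\|\iota_H(v-u)\|^2 .$$

**Proposition 2.2.**

1. *The game is approximately solvable if and only if there are arbitrarily small $b\in U$ for which the game with objectives $\theta_i(u)-(b^i,u^i)$ has a VE.*
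2. *If it is not approximately solvable, then $\inf_{\mathcal X}V_\alpha>0$ for every $\alpha$ and $\iota_H$.*
3. *If it is approximately solvable and $\Psi_\alpha(u,\cdot)$ is concave on $\mathcal X$ for all $u\in\mathcal X$, then $\inf_{\mathcal X}V_\alpha=0$. Concavity holds for $\iota_H=\mathrm{id}$ and large $\alpha$.*

*Proof.* Let $L$ be a Lipschitz constant of $F$ on $X$.

1\. Let $u^+$ be the projection of $u-F(u)$ onto $\mathcal X$. Then $(F(u)+u^+-u,u^+-v)\le0$ for all $v\in\mathcal X$, and $v=u$ gives $\|u-u^+\|^2\le\Gamma(u)$. Hence $u^+$ is a VE for $b=F(u^+)-F(u)+u-u^+$, and $\|b\|\le(1+L)\Gamma(u)^{1/2}$. Conversely, a VE of the perturbed game satisfies $\Gamma\le\|b\|\operatorname{diam}X$.

2\. Inserting $u+\tau(v-u)$ into $\Psi_\alpha(u,\cdot)$ gives $V_\alpha(u)\ge\tau\Gamma(u)-C\tau^2$ for $\tau\in[0,1]$, with $C$ independent of $u$. Choose $\tau$ small.

3\. At $v=u$, the function $\Psi_\alpha(u,\cdot)$ has value $0$ and gradient $-F(u)$. Concavity thus yields $0\le V_\alpha\le\Gamma$. For $\iota_H=\mathrm{id}$, concavity holds when $\alpha\ge L$. □

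**Remark 1.** Exact equilibria cannot be expected under Assumption 2.1, even for $N=1$. On the unit ball of $L^2(0,1)$, let $g(x)=\frac12\int_0^1[(1-t)x(t)-tx(t)^2]\,dt$. A stationary point satisfies $(t-\lambda)x=(1-t)/2$ with a multiplier $\lambda\ge0$. For $\lambda<1$ this has no solution in $L^2$. For $\lambda\ge1$ it gives $\|x\|\le1/2$, which violates complementarity.

## 3. Existence of approximate equilibria

### 3.1. Couplings with a signed potential

We say that the coupling has a *signed potential* if there are $w_i\in\mathbb R\setminus\{0\}$ and $h\in C^2(\widetilde U)$ such that

$$\nabla_ik_i=w_i\nabla_i(h\circ\iota)\quad\text{on }X,\qquad i\in[N].$$

Positive weights give the weighted potential games of [14]. Two-player couplings with $k_2=-k_1$ have the weights $1$ and $-1$.

**Theorem 3.1.** *If $\mathcal X=X$ and the coupling has a signed potential, then the game is approximately solvable for all own costs.*

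In the proof, the players with positive weights take gradient steps forward in time, while the others take them backward in time. The potential then decreases along the whole sequence. Compactness is needed only to solve the resulting boundary value problem.

**Proposition 3.2.** *Let $K,Y$ be nonempty, bounded, closed, convex subsets of Hilbert spaces, with diameters at most $D$. Let $f$ have an $L$-Lipschitz gradient on $K\times Y$, where $L>0$, and put $\Delta=\sup_{K\times Y} f-\inf_{K\times Y} f$. Assume that $\{\nabla_xf(\cdot,y):y\in Y\}$ is totally bounded in the supremum norm on $K$. Then, for each $n\ge1$, some $(x,y)\in K\times Y$ satisfies*

$$\operatorname{gap}_K(\nabla_xf(x,y),x)+\operatorname{gap}_Y(-\nabla_yf(x,y),y)\le4D\sqrt{L\Delta/n}.$$

*Proof.* Fix $x_0\in K$ and $y_n\in Y$. With $P$ denoting metric projections, consider for $0\le l<n$ the equations

$$x_{l+1}=P_K\big(x_l-L^{-1}\nabla_xf(x_l,y_l)\big), \tag{2}$$

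$$y_l=P_Y\big(y_{l+1}+L^{-1}\nabla_yf(x_{l+1},y_{l+1})\big). \tag{3}$$

Given $(y_0,\dots,y_{n-1})\in Y^n$, compute $x_1,\dots,x_n$ from (2). Then compute a new element of $Y^n$ backward from (3). This defines a continuous map $T:Y^n\to Y^n$.

If two inputs satisfy $\sup_K\|\nabla_xf(\cdot,y_l)-\nabla_xf(\cdot,y_l')\|\le\eta$ for all $l$, then

$$\|x_{l+1}-x_{l+1}'\|\le2\|x_l-x_l'\|+\eta/L .$$

The set of all sequences produced by (2) is therefore totally bounded. The backward recursion depends Lipschitz continuously on this sequence, so $T$ has relatively compact range. By Schauder's theorem, the system (2)–(3) has a solution.

Put $\xi_l=\|x_{l+1}-x_l\|$ and $\eta_l=\|y_{l+1}-y_l\|$. The descent lemma for projected gradient steps gives

$$f(x_{l+1},y_{l+1})+\tfrac L2\eta_l^2\le f(x_{l+1},y_l)\le f(x_l,y_l)-\tfrac L2\xi_l^2 .$$

Summation yields an index $l$ with $\xi_l^2+\eta_l^2\le2\Delta/(Ln)$. By the projection inequalities and the Lipschitz bound, the two gaps at $(x_{l+1},y_l)$ are at most $2LD\xi_l$ and $2LD\eta_l$. The assertion follows. □

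*Proof of Theorem 3.1.* Set $f(u)=\sum_ig_i(u^i)/w_i+h(\iota u)$, so that $F_i=w_i\nabla_if$ on $X$. Let $x$ collect the strategies with $w_i>0$ and let $y$ collect the others. An empty group is represented by a single point.

The derivative of $h$ is uniformly continuous on the compact set $\iota(X)$. Hence $\{\nabla_xf(\cdot,y)\}_y$ is totally bounded. Proposition 3.2 applies, and $\Gamma$ is at most $\max_i|w_i|$ times the sum of its two gaps. □

### 3.2. Scalar aggregates

The next result needs no relation between the players' objectives. It also admits a shared constraint.

**Theorem 3.3.** *Let $\widetilde U_i=\mathbb R$ and $\iota_iu^i=(a_i,u^i)$ for all $i$. Let $\mathcal X=\{u\in X:\iota u\in Z\}$, where $Z\subset\mathbb R^N$ is closed and convex and $\iota\hat u\in\operatorname{int}Z$ for some $\hat u\in X$. Then the game is approximately solvable for all $\tilde\theta_i$ and all own costs.*

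The main step is a connectedness property of a single player's response to a price $p$.

**Proposition 3.4.** *Let $K$ be a nonempty, bounded, closed, convex subset of a Hilbert space, let $g$ be as in (A3), let $a$ be a vector, and let $R,\varepsilon>0$. Let $C\subset\mathbb R^2$ be the closure of*

$$\big\{((a,x),p):\ x\in K,\ |p|\le R,\ \operatorname{gap}_K(\nabla g(x)+pa,x)\le\varepsilon\big\}.$$

*Then a connected component of $C$ meets both lines $p=-R$ and $p=R$.*

*Proof.* Suppose not. We construct a function that contradicts Proposition 3.2.

If no component of a compact metric space meets both of two disjoint closed subsets, then the space splits into two disjoint compact sets containing them respectively [22, Chapter I]. Thus $C=C^-\cup C^+$, where

$$D^-=C^-\cup\{p\le-R\},\qquad D^+=C^+\cup\{p\ge R\}$$

have positive distance. Choose $\delta>0$ and a smooth function $\zeta:\mathbb R^2\to[-1,1]$ with bounded derivatives that equals $\pm1$ on the open $\delta$-neighborhood of $D^\pm$. Choose $\eta>0$ and $m\in\mathbb N$ with

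$$\eta R\|\nabla\zeta\|_\infty\le\delta/2,\qquad m\eta\ge2+\sup_K|(a,\cdot)| .$$

For $x\in K$, $|p|\le R$, and $\xi=(s_j,p_j)_{j=1}^m\in\mathbb R^{2m}$, put $s_0=(a,x)$ and $p_{m+1}=p$, and define

$$f(x,p,\xi)=g(x)+\sum_{j=1}^m\big[p_j(s_{j-1}-s_j)+\eta p\,\zeta(s_j,p_j)\big]+ps_m .$$

We have $\nabla_\xi f=A\xi+O(1)$ uniformly, where $A$ is the Hessian of $-p_1s_1+\sum_{j\ge2}p_j(s_{j-1}-s_j)$. This symmetric matrix is invertible. Split $\xi=\xi^++\xi^-$ along its positive and negative spectral subspaces, and restrict $\xi^\pm$ to balls of radius $\rho$ about zero. Apply Proposition 3.2 with $(x,p,\xi^+)$ as first variable and $\xi^-$ as second variable. The total boundedness hypothesis holds because the second ball is compact. We obtain a point whose total gap is at most

$$\varepsilon'=\min\{\varepsilon,\ \delta/(8m),\ 1/(2m)\}.$$

Testing with $\xi^\pm=0$ bounds $\|\xi^\pm\|$ independently of $\rho$. For large $\rho$ we therefore have $\|\xi^\pm\|\le\rho-1$, and hence $\|\nabla_\xi f\|\le\varepsilon'$. In particular,

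$$|s_{j-1}-s_j+\eta p\,\partial_2\zeta(s_j,p_j)|\le\varepsilon',\qquad |p_{j+1}-p_j+\eta p\,\partial_1\zeta(s_j,p_j)|\le\varepsilon'. \tag{4}$$

Let $z_j=(s_{j-1},p_j)$. Since $\nabla_xf=\nabla g(x)+p_1a$, the point $z_1$ lies in $D^\sigma$ for a sign $\sigma$. Suppose that $j\le m$ and $|z_j-z_1|\le2(j-1)\varepsilon'$. By (4), $|s_j-s_{j-1}|\le\delta/2+\varepsilon'$, so $(s_j,p_j)$ has distance less than $\delta$ from $z_1$. At this point $\zeta=\sigma$ and $\nabla\zeta=0$. Now (4) gives $|z_{j+1}-z_j|\le2\varepsilon'$.

By induction, $\zeta(s_j,p_j)=\sigma$ for all $j$, and $|z_{m+1}-z_1|\le\min\{\delta/4,1\}$. Consequently,

$$\sigma\,\partial_pf=\sigma s_m+m\eta\ge1 .$$

Testing the $p$-component with $-\sigma R$ gives $|p+\sigma R|\le\varepsilon'$. Thus $z_{m+1}=(s_m,p)$ lies in the $\delta$-neighborhoods of both $D^+$ and $D^-$, which is impossible. □

*Proof of Theorem 3.3.* Fix $\rho>0$ and $\varepsilon\in(0,1)$, and define

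$$\pi(s)=(\partial_i\tilde\theta_i(s))_i+\rho(s-P_Zs).$$

Choose $R$ larger than the maximum of $|\pi|$ on $\iota(X)+[-1,1]^N$. Apply Proposition 3.4 to each player. For $\delta\in(0,1)$, the open $\delta$-neighborhood of the resulting component is path connected. It contains a path $(s_i(\tau_i),p_i(\tau_i))$, $\tau_i\in[0,1]$, with $p_i(0)=-R$ and $p_i(1)=R$.

The function $p_i(\tau_i)-\pi_i(s_1(\tau_1),\dots,s_N(\tau_N))$ is negative for $\tau_i=0$ and positive for $\tau_i=1$. By the Poincaré–Miranda theorem [13], these $N$ continuous functions have a common zero in $[0,1]^N$. Each corresponding point $(s_i,p_i)$ is within $\delta$ of a point $((a_i,u^i),p_i')$ with $\operatorname{gap}_{X_i}(\nabla g_i(u^i)+p_i'a_i,u^i)\le\varepsilon$. For small $\delta$, continuity of $\pi$ therefore gives $u\in X$ with

$$(F(u),u-v)+\rho(\iota u-P_Z\iota u,\ \iota u-\iota v)\le(N+1)\varepsilon\qquad\forall v\in X .$$

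For $v\in\mathcal X$, the second term is at least $\rho d^2$, where $d=\operatorname{dist}(\iota u,Z)$. It follows that $\operatorname{gap}_{\mathcal X}(F(u),u)\le(N+1)\varepsilon$ and $d^2\le C/\rho$, with $C$ independent of $\rho$ and $\varepsilon$.

Let the closed ball of radius $r>0$ about $\iota\hat u$ lie in $Z$, and put $\tau=d/(d+r)$. Then $\tilde u=(1-\tau)u+\tau\hat u$ belongs to $\mathcal X$, and Lipschitz continuity gives $\Gamma(\tilde u)\le(N+1)\varepsilon+C'\tau$. Let $\rho\to\infty$ and $\varepsilon\to0$. □

## 4. Games without approximate equilibria

### 4.1. A scalar opponent

Let $\mathcal H$, $M$, $(e_j)$, $K$, and $K^\circ$ be as in Assumption A.1. The basic case is $\mathcal H=\ell^2$ with its standard basis, $M=\infty$, and $K=K^\circ$ the closed ball of radius $8$.

Proposition A.2 provides functions $\varphi(v,t)$ and $G(v,t)$. The function $G$ changes sign between $t=0$ and $t=1$, but stays away from zero at all approximate stationary points of $\varphi(\cdot,t)$ in $K^\circ$. Let $S\ge1$ be a universal bound for $|G|$ on $K\times[0,1]$, and set

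$$K_1=K\times[0,1]\times[-S,S],\qquad g(v,t,s)=\varphi(v,t)+\tfrac12(s-G(v,t))^2 .$$

Consider the game with strategies $x=(v,t,s)\in K_1$ and $y\in[-S,S]$, and objectives

$$\theta_1(x,y)=g(x)+\Lambda ty,\qquad\theta_2(x,y)=\tfrac12y^2-sy. \tag{5}$$

It satisfies Assumption 2.1 with $\iota_1x=(t,s)$ and $\iota_2y=y$.

**Theorem 4.1.** *There are universal constants $\Lambda,c_2>0$ such that the game (5) satisfies $\Gamma(x,y)\ge c_2$ whenever $v\in K^\circ$. In particular, for $M=\infty$ it is not approximately solvable.*

Theorem 3.3 thus becomes false if one of the spaces $\widetilde U_i$ is allowed to have dimension two. We first treat the field obtained by inserting the best response $y=s$.

**Proposition 4.2.** *There are universal constants $\Lambda,c_1>0$ such that*

$$\operatorname{gap}_{K_1}\big(\nabla g(x)+(0,\Lambda s,0),\,x\big)\ge c_1$$

*for all $x=(v,t,s)\in K_1$ with $v\in K^\circ$.*

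*Proof.* Let $c_0$ be the constant of Proposition A.2, and choose $\Lambda$ with $\Lambda c_0/4\ge1+\sup_{K_1}|\partial_tg|$. Suppose that the gap is at most $\varepsilon$. Then so is each of its three components.

Testing the $s$-component with $G(v,t)$ gives $|s-G|\le\sqrt\varepsilon$. The $v$-component then yields $\operatorname{gap}_K(\nabla_v\varphi,v)\le\varepsilon+C\sqrt\varepsilon$. If $\varepsilon\le c_0$ is below a universal threshold, Proposition A.2 implies $|G|\ge c_0/2$, and $s$ has the sign of $G$ with $|s|\ge c_0/4$.

If $G>0$, then $\partial_tg+\Lambda s\ge1$, and testing the $t$-component with $0$ gives $t\le\varepsilon$. This forces $G=-1$, a contradiction. If $G<0$, we obtain $t\ge1-\varepsilon$ and $G=1$ in the same way. □

*Proof of Theorem 4.1.* Testing the second player's gap with $s$ gives $|y-s|^2\le\Gamma$. By Proposition 4.2, $c_1\le\Gamma+\Lambda\sqrt\Gamma$. □

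### 4.2. Characterization of the couplings

We now prescribe the strategy sets and the coupling, and vary only the own costs.

**Standing Assumption.** Let $N\ge2$ and $\mathcal X=X$. For each $i$, the set $X_i$ is not compact, and $\operatorname{span}(X_i-X_i)$ is dense in $U_i$.

For $i\ne j$, define the mixed second derivative

$$A_{ij}(u)[p,q]=\partial_{u^i}\partial_{u^j}k_i(u)[p,q],\qquad p\in U_i,\ q\in U_j,$$

and write $A_{ji}^\top[p,q]=A_{ji}[q,p]$. The rank of a bilinear form is the rank of the associated operator.

**Theorem 4.3.** *Let the Standing Assumption hold.*

1. *If $A_{ij}(\bar u)$ and $A_{ji}(\bar u)^\top$ are linearly independent for some $\bar u\in X$ and $i\ne j$, then there are own costs for which the game is not approximately solvable.*
2. *Let all $\tilde\theta_i$ be $C^3$, and let $A_{ij}(u)$ have rank at least two for all $u\in X$ and $i\ne j$. Then the game is approximately solvable for all own costs if and only if the coupling has a signed potential.*

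To prove this, we place a small copy of the field from Proposition 4.2 inside $X_1$. In the rest of this section, $\mathcal H=\ell^2$, $M=\infty$, $(e_j)$ is the standard basis, and $K=\overline{\operatorname{conv}}\{0,8e_0,8e_1,\dots\}$.

**Proposition 4.4.** *Let $\ell_1,\ell_2\in U_1^*$ be linearly independent. There are a bounded linear map $E:\ell^2\times\mathbb R^2\to U_1$ with a bounded left inverse, a point $\hat u^1\in X_1$, and $\delta_0>0$ such that*

$$\ell_1(E(v,t,s))=t,\qquad\ell_2(E(v,t,s))=s,\qquad\hat u^1+\delta_0E(K_1)\subset X_1 .$$

*Proof.* By density, there are $d_1,d_2\in\operatorname{span}(X_1-X_1)$ with $\ell_l(d_m)=\delta_{lm}$. Each $d_m$ is a multiple of a difference of two points of $X_1$. The mean $x_c$ of these four points satisfies $x_c+t'd_1+s'd_2\in X_1$ for all small $t',s'$.

Since $X_1$ is weakly compact but not compact, it contains a sequence $x_j\rightharpoonup x_\infty\in X_1$ such that $y_j=x_j-x_\infty$ stays away from zero. Put

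$$f_j=y_j-\ell_1(y_j)d_1-\ell_2(y_j)d_2 .$$

Then $f_j\rightharpoonup0$ and $\|f_j-y_j\|\to0$. After passing to a subsequence, $\|f_j\|\ge\nu>0$ and $\sum_{j\ne l}|(f_j,f_l)|\le\nu^2/2$. Hence $Te_j=f_j$ defines a bounded operator that is bounded below, with range in $\ker\ell_1\cap\ker\ell_2$. The map $E(v,t,s)=Tv+td_1+sd_2$ is then bounded below and satisfies the first two identities.

Let $(v,t,s)\in K_1$, where $v$ is a finite convex combination of $0$ and the vectors $8e_j$. Then $E(v,t,s)=8(x'-x_\infty)+t'd_1+s'd_2$ with $x'\in X_1$ and uniformly bounded $t',s'$. For $\hat u^1=(x_\infty+x_c)/2$, we get

$$\hat u^1+\delta_0E(v,t,s)=\tfrac12\big[x_\infty+16\delta_0(x'-x_\infty)\big]+\tfrac12\big[x_c+2\delta_0(t'd_1+s'd_2)\big].$$

This lies in $X_1$ for small $\delta_0$. Since $X_1$ is closed, the inclusion extends to all of $K_1$. □

Next, fix $\bar u\in X$, a nonempty set $J\subset\{2,\dots,N\}$, and nonzero directions $q_j\in\operatorname{span}(X_j-X_j)$ for $j\in J$. With all derivatives taken at $\bar u$, define

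$$a_j=A_{1j}[\cdot,q_j],\qquad b_j=A_{j1}[q_j,\cdot],\qquad B_{jl}=A_{jl}[q_j,q_l]\quad(j\ne l),\qquad B_{jj}=\mu .$$

Here $\mu$ is so large that $y^\top By\ge|y|^2$ on $\mathbb R^J$. The linearized reaction of the players in $J$ acts back on the first player through the form

$$C[p,p']=\sum_{j,l\in J}(B^{-1})_{jl}\,a_j(p)\,b_l(p').$$

**Proposition 4.5.** *If the functionals $a_j,b_j$, $j\in J$, span a two-dimensional space and $C$ is not symmetric, then there are own costs for which the game is not approximately solvable.*

*Proof.* *Step 1: a limit problem.* In any basis $\ell_1,\ell_2$ of the span, $C$ is a symmetric form plus a nonzero multiple of $\ell_1\otimes\ell_2$. After rescaling $\ell_2$, we have

$$C=C_0-\Lambda\,\ell_1\otimes\ell_2,\qquad C_0\text{ symmetric}.$$

Take $E$ from Proposition 4.4, with left inverse $E^+$. Put $y^*(x)=-B^{-1}b(Ex)$, and choose $R>0$ such that $y^*(K_1)\subset[-R,R]^J$. Identifying functionals with vectors, consider on $K_1\times[-R,R]^J$ the field

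$$F^0(x,y)=\Big(\nabla g(x)+C_0[E\cdot,Ex]+\sum_{j\in J}y_ja_j(E\cdot),\ \ B(y-y^*(x))\Big).$$

Its gap is at least $|y-y^*(x)|^2$, as we see by testing with $(x,y^*(x))$. For $y=y^*(x)$, its first component equals $\nabla g(x)+(0,\Lambda s,0)$. By Proposition 4.2 and Lipschitz continuity in $y$, the gap of $F^0$ is bounded below by some $c>0$.

*Step 2: localization at $\bar u$.* Since $0\in K_1$, we may decrease $\delta_0$. We can then extend $\hat u^1$ to a point $\hat u\in X$ with $\hat u^j+\delta_0[-R,R]q_j\subset X_j$ for $j\in J$. For $0<\delta\le\delta_0$, let $u_\delta=\bar u+(\delta/\delta_0)(\hat u-\bar u)$ and

$$Y_1=u_\delta^1+\delta E(K_1),\qquad Y_j=u_\delta^j+\delta[-R,R]q_j\quad(j\in J).$$

For the remaining players, put $Y_i=\{u_\delta^i\}$. By convexity, $Y=\prod_iY_i$ is a closed convex subset of $X$. Writing $z^i=u^i-u_\delta^i$, define

$$\hat g_1(u^1)=-k_1(u^1,u_\delta^{-1})+\tfrac12C_0[z^1,z^1]+\delta^2g(E^+z^1/\delta),$$

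$$\hat g_j(u^j)=-k_j(u^j,u_\delta^{-j})+\frac{\mu\|z^j\|^2}{2\|q_j\|^2}\qquad(j\in J),$$

and $\hat g_i=0$ otherwise. Let $\hat F$ be the field of the game with these own costs.

Parametrize $Y$ by $z^1=\delta Ex$ and $z^j=\delta y_jq_j$. Continuity of the second derivatives at $\bar u$ gives, uniformly on $Y$,

$$\partial_{u^i}k_i(u)-\partial_{u^i}k_i(u^i,u_\delta^{-i})=\sum_{l\ne i}A_{il}(\bar u)[\cdot,z^l]+o(\delta).$$

In the coordinates $(x,y)$, the players' own derivatives therefore equal $\delta^2(F^0(x,y)+o(1))$. The gap does not depend on the affine coordinates used. We can thus fix $\delta$ so small that

$$\operatorname{gap}_Y(\hat F(u),u)\ge c':=c\delta^2/2\qquad\forall u\in Y .$$

*Step 3: extension to $X$.* Let $g_i=\hat g_i+\frac\rho2\operatorname{dist}(\cdot,Y_i)^2$. These functions satisfy (A3), and $F(u)=\hat F(u)+\rho(u-P_Yu)$. Let $u\in X$ and $d=\operatorname{dist}(u,Y)$. Since $(u-P_Yu,u-v)\ge d^2$ for $v\in Y$, we obtain

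$$\Gamma(u)\ge\operatorname{gap}_Y(\hat F(u),u)+\rho d^2\ge c'-C'd+\rho d^2\ge c'-\frac{C'^2}{4\rho}.$$

Here $C'$ is a Lipschitz constant of $u\mapsto\operatorname{gap}_Y(\hat F(u),u)$ on $X$, which is independent of $\rho$. The lower bound is positive for large $\rho$. □

*Proof of Theorem 4.3.* Any player can take the role of the first player in Proposition 4.5.

1\. Put $A=A_{ij}(\bar u)$ and $A'=A_{ji}(\bar u)^\top$. Suppose that $A[\cdot,q]$ and $A'[\cdot,q]$ are linearly independent for some $q$. This is an open condition, so we may take $q\in\operatorname{span}(X_j-X_j)$. Proposition 4.5 applies with $J=\{j\}$, since $C=\mu^{-1}a_j\otimes b_j$ is not symmetric. If $A[p,\cdot]$ and $A'[p,\cdot]$ are independent for some $p$, we exchange the two players.

One of these cases must occur. Otherwise, on the dense set where $A[p,q]\ne0$, the ratio $A'[p,q]/A[p,q]$ would be unchanged when only $p$ or only $q$ is changed. Any two points $(p,q)$, $(p',q')$ of this set are linked through $(p'',q)$ and $(p'',q')$, where $p''$ avoids the kernels of $A[\cdot,q]$ and $A[\cdot,q']$. The ratio would be constant, and $A'$ would be a multiple of $A$.

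2\. Sufficiency is Theorem 3.1. Conversely, assume approximate solvability for all own costs. By part 1 and the rank condition,

$$A_{ji}(u)^\top=\lambda_{ij}(u)A_{ij}(u),\qquad\lambda_{ij}(u)\ne0,\qquad u\in X. \tag{6}$$

We first show that, at every point of $X$ and for distinct $i,j,l$,

$$\lambda_{il}=\lambda_{ij}\lambda_{jl}. \tag{7}$$

Take $i=1$ and $J=\{j,l\}$. We want $a_j,a_l$ to be independent and $m=A_{jl}[q_j,q_l]\ne0$. Each requirement says that a continuous polynomial in $(q_j,q_l)$ does not vanish, and neither polynomial is identically zero by the rank condition. Both requirements thus hold on an open dense set, and hence for some admissible directions.

By (6), we have $b_j=\lambda_{1j}a_j$, $b_l=\lambda_{1l}a_l$, and $B_{lj}=\lambda_{jl}m$. The coefficients of $a_j\otimes a_l$ and $a_l\otimes a_j$ in $C$ are

$$-\frac{m\lambda_{1l}}{\det B}\qquad\text{and}\qquad-\frac{m\lambda_{1j}\lambda_{jl}}{\det B}.$$

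They must agree by Proposition 4.5. This proves (7).

Next, we show that $\lambda_{ij}$ is constant. Near any point of $X$ it is the restriction of a $C^1$ function, namely the quotient of the two forms in (6) at a fixed suitable pair of vectors. Evaluate (6) at $(p,q)$ and differentiate in a direction $p'\in X_i-u^i$. The resulting identity extends to all $p'\in U_i$ by linearity and density. The third derivatives in it are symmetric in $p,p'$, so

$$\partial_{u^i}\lambda_{ij}[p']\,A_{ij}[p,q]=\partial_{u^i}\lambda_{ij}[p]\,A_{ij}[p',q].$$

If $\partial_{u^i}\lambda_{ij}\ne0$, then $A_{ij}$ has rank at most one, which is excluded. Hence $\lambda_{ij}$ does not depend on $u^i$. In the same way, it does not depend on $u^j$. For any other index $l$, the identity $\lambda_{ij}=\lambda_{il}\lambda_{lj}$ shows that it does not depend on $u^l$.

Set $w_1=1$, $w_j=\lambda_{1j}$, and $\hat k_i=k_i/w_i$. By (6) and (7), the mixed derivatives of $\hat k_i$ and $\hat k_j$ with respect to $(u^i,u^j)$ agree on $X$. Following [14], fix $\bar u\in X$, let $u_{[j]}=(u^1,\dots,u^j,\bar u^{j+1},\dots,\bar u^N)$, and define

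$$\Phi(u)=\sum_j\big[\hat k_j(u_{[j]})-\hat k_j(u_{[j-1]})\big].$$

This function has the form $h\circ\iota$ with $h\in C^2(\widetilde U)$. The equality of the mixed derivatives gives, on $X$,

$$\nabla_i\Phi(u)=\nabla_i\hat k_i(u_{[i]})+\sum_{j>i}\big[\nabla_i\hat k_i(u_{[j]})-\nabla_i\hat k_i(u_{[j-1]})\big]=\nabla_i\hat k_i(u).$$

Thus the coupling has a signed potential. □

**Remark 2.** The theorem applies to the standard elliptic tracking game. Let $\Omega$ be a bounded domain, let $\mathcal S$ be the inverse Dirichlet Laplacian on $L^2(\Omega)$, and let $X_i=\{|u^i|\le1\text{ a.e.}\}$. For sets $\Omega_i\subset\Omega$ of positive measure and targets $y_i\in L^2(\Omega)$, put

$$k_i(u)=\tfrac12\Big\|\mathcal S\sum_ju^j-y_i\Big\|^2_{L^2(\Omega_i)} .$$

Then $A_{ij}[p,q]=\int_{\Omega_i}\mathcal Sp\,\mathcal Sq$. Since $\mathcal S$ has dense range, this form has infinite rank, and it is proportional to $A_{ji}^\top$ only if $\Omega_i=\Omega_j$ up to a null set. If all $\Omega_i$ coincide, there is a potential with weights one. Hence the game is approximately solvable for all control costs satisfying (A3) exactly when all players observe the same set. The costs that destroy solvability are those of Proposition 4.5; we do not claim that they can be chosen as integral functionals.

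## 5. Query complexity in finite dimensions

For $\mathcal H=\mathbb R^d$, the game (5) has a QNE by Brouwer's theorem. We show that even an approximate one is hard to find. Here $K$ is the closed ball of radius $8$, and a *query* returns the value and all derivatives of $g$ at a chosen point of $K_1$.

**Theorem 5.1.** *There is a universal $c>0$ such that, for all large $d$, there is a probability distribution on games (5) with $\mathcal H=\mathbb R^d$ and the following properties. Only $g$ is random, and its derivatives of each order are bounded on $K_1$ independently of $d$. Any randomized algorithm that makes at most $e^{cd}$ queries returns a feasible point with $\Gamma<c_2$ with probability at most $e^{-cd}$.*

*Proof.* Let $c=10^{-5}$ and $M=\lfloor e^{cd}\rfloor+1$. Fix a unit vector $e_0$, and draw $e_1,\dots,e_M$ independently and uniformly from the unit sphere. For a fixed $v\ne0$, $j\ge1$, and $\tau\in(0,1)$, the probability of $(v,e_j)\ge\tau\|v\|$ is at most $e^{-d\tau^2/2}$ [1, Lemma 2.2]. Hence Assumption A.1 fails with probability at most $(M+1)^2e^{-d/20000}$, which is below $1/2$ for large $d$. We define the distribution by conditioning on this assumption.

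We may suppose that the algorithm makes exactly $M-1$ queries. Let $v_0,\dots,v_{M-2}$ be their $v$-components, and let $v_{M-1}$ be that of the output.

Under the unconditioned law, simulate the algorithm as follows. Query $i$ is answered from $e_0,\dots,e_{i+1}$ alone, using Proposition A.2, part 4, as if $(v_i,e_j)<1/2$ held for all $j>i$. If these vectors already contradict that condition or Assumption A.1, a fixed default answer is given.

In the simulation, $v_i$ is independent of every $e_j$ with $j>i$. Since $\|v_i\|\le8$, the probability that $(v_i,e_j)\ge1/2$ for some $i<j\le M$ is at most $M^2e^{-d/512}$. If this does not happen and Assumption A.1 holds, the simulated and actual runs coincide by induction. Then $v_{M-1}\in K^\circ$, so $\Gamma\ge c_2$ by Theorem 4.1. The conditional success probability is therefore at most $2M^2e^{-d/512}\le e^{-cd}$ for large $d$. □

**Remark 3.** No such bound holds for zero-sum games with an opponent of fixed dimension $m$. In Proposition 3.2 with $Y\subset\mathbb R^m$, run (2) from every point of a sufficiently fine finite net in $Y^n$. By the Lipschitz estimate in that proof, one of the resulting pairs $(x_{l+1},y_l)$ has gap at most $\varepsilon$ if $n$ is large. The number of gradient evaluations depends only on $\varepsilon$, $m$, $L$, $D$, and a bound for $\|\nabla f\|$.

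## Appendix A. Failure of continuation for approximate stationary points

**Assumption A.1.**

- **(B1)** $\mathcal H$ is a real Hilbert space and $M\in\{1,2,\dots\}\cup\{\infty\}$. The unit vectors $e_j\in\mathcal H$, indexed by the integers $0\le j\le M$, satisfy $|(e_i,e_j)|\le1/100$ for $i\ne j$.
- **(B2)** $K$ is a closed convex subset of the closed ball of radius $8$ about zero. It contains $0$ and all $8e_j$.

We put $K^\circ=K$ if $M=\infty$, and $K^\circ=\{v\in K:(v,e_M)<1/2\}$ otherwise. A constant is *universal* if it does not depend on these data.

**Proposition A.2.** *Under Assumption A.1, there are $C^\infty$ functions $\varphi,G:\mathcal H\times\mathbb R\to\mathbb R$ and a universal $c_0>0$ with the following properties.*

1. *$G=-1$ for $t\le c_0$, and $G=1$ for $t\ge1-c_0$.*
2. *$\operatorname{gap}_K(\nabla_v\varphi(v,t),v)+|G(v,t)|\ge c_0$ for all $v\in K^\circ$ and $t\in[0,1]$.*
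3. *On balls about zero, $\varphi$, $G$, and their derivatives have bounds that depend only on the radius and the order.*
4. *$G$ depends on the vectors $e_j$ only through $e_0$. If $0\le i<M$ and $(v,e_j)<1/2$ for all $j>i$, then $\varphi$ is determined near $(v,t)$ by $M$ and $e_0,\dots,e_{i+1}$.*

The idea is as follows. On every ray $\mathbb R_+e_j$ we create a local minimizer and a saddle point in the region $G<0$. We move each minimizer to the next ray and cancel it against the saddle point there. This leaves one unpaired saddle point on the first ray, which then cancels the original minimizer at zero.

*Proof.* *Step 1: wells.* Fix a smooth nonincreasing function $\kappa:\mathbb R\to[0,1]$ with $\kappa(0)=1$ and $\kappa=0$ on $[1/16,\infty)$. A *profile* is a smooth function $\chi\le0$ on $\mathbb R$, supported in an assigned compact interval $I$. For a unit vector $n$, write $v=rn+z$ with $r=(v,n)$, and define the *well*

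$$W[\chi,n](v)=\chi(r)\,\kappa(\|z\|^2).$$

It is supported in the *tube* $\{r\in I,\ \|z\|\le1/4\}$ with *axis* $n$. With $\varphi_0(v)=\frac12\|v\|^2$, we have

$$\nabla(\varphi_0+W[\chi,n])(v)=\big(r+\chi'(r)\kappa\big)n+\big(1+2\chi(r)\kappa'\big)z,\qquad1+2\chi\kappa'\ge1. \tag{8}$$

On the axis, this gradient equals $p_\chi(r)n$, where $p_\chi(r)=r+\chi'(r)$.

Let $r_1=3/2$ and $r_2=7/2$. We fix four profiles with the following properties. They exist because each condition only requires a sufficiently steep descent in the interior of the interval.

| Profile | Interval | Condition |
|---|---|---|
| $\psi_1$ | $[1,2]$ | $p_{\psi_1}(r_1)<0$ |
| $\psi_2$ | $[3,4]$ | $p_{\psi_2}(r_2)<0$ |
| $\beta$ | $[1,4]$ | $p_\beta<0$ on $[r_1,r_2]$ |
| $\omega$ | $[-1,4]$ | $p_\omega<0$ on $[0,r_2]$, and $\omega'\le0$ on $[-1,0]$ |

*Step 2: the path.* Define

$$\begin{aligned}
\varphi_1&=\varphi_0+\sum_{0\le j<M}W[\beta,e_j],\\
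\varphi_2&=\varphi_0+\sum_{0\le j<M}\big(W[\psi_1,e_j]+W[\psi_2,e_j]\big),\\
\varphi_3&=\varphi_0+\sum_{0\le j<M}\big(W[\psi_1,e_{j+1}]+W[\psi_2,e_j]\big),\\
\varphi_4&=\varphi_0+W[\psi_2,e_0]+\sum_{1\le j<M}W[\beta,e_j],\\
\varphi_5&=\varphi_0+W[\psi_2,e_0],\qquad\varphi_6=\varphi_0+W[\omega,e_0].
\end{aligned}$$

Further, let $G_0=-1$, $G_4=1$, and

$$G_1=\|v\|^2-\tfrac14,\qquad G_2=G_1\,(\|v\|^2-r_1^2)(\|v\|^2-r_2^2),\qquad G_3=G_1-\tfrac{48}{49}(v,e_0)^2 .$$

Divide $[0,1]$ into ten consecutive stages. In each stage, a smooth parameter $\tau(t)$ increases from $0$ to $1$ and is constant near both ends. The pair $(\varphi,G)$ changes as follows, and it is constant in $t$ for $t\le0$ and for $t\ge1$.

| Stage | $\varphi$ | $G$ |
|---|---|---|
| 1 | $\varphi_0$ | $G_0\to G_1$ |
| 2 | $\varphi_0\to\varphi_1$ | $G_1$ |
| 3 | $\varphi_1$ | $G_1\to G_2$ |
| 4 | $\varphi_1\to\varphi_2$ | $G_2$ |
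| 5 | $\varphi_2\to\varphi_3$ | $G_2$ |
| 6 | $\varphi_3\to\varphi_4$ | $G_2$ |
| 7 | $\varphi_4$ | $G_2\to G_3$ |
| 8 | $\varphi_4\to\varphi_5$ | $G_3$ |
| 9 | $\varphi_5\to\varphi_6$ | $G_3$ |
| 10 | $\varphi_6$ | $G_3\to G_4$ |

All arrows denote linear interpolation in $\tau$, except in stage 5. There, the $j$-th well with profile $\psi_1$ has the moving axis

$$n_j(\tau)=\frac{(1-\tau)e_j+\tau e_{j+1}}{\|(1-\tau)e_j+\tau e_{j+1}\|}.$$

Outside stage 5, we combine wells with the same axis into one well. Its interval is the convex hull of the intervals involved.

*Step 3: regularity and locality.* The square of the denominator of $n_j(\tau)$ is at least $0.495$. Hence $5n\in K$ for every axis $n$ that occurs, and

$$(n_i(\tau),n_j(\tau))\le0.26/0.495<0.53\qquad(i\ne j).$$

Distinct moving axes thus form angles above $57^\circ$, and so do distinct fixed axes. A tube with $I\subset[1,4]$ lies within $15^\circ$ of its axis and outside the open unit ball. In stage 5, the moving tubes lie in $\|v\|<2.1$ and the fixed tubes in $\|v\|\ge3$. In stages 9 and 10 there is only one well.

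At each time, the tubes are therefore separated by a universal distance. They move at bounded speed, so locally at most one well contributes. This proves smoothness and part 3. Part 1 holds by construction for small $c_0$.

Under the hypothesis of part 4, we have $(v,n)<3/4$ for $n=e_j$ and $n=n_j(\tau)$ with $j>i$. The corresponding wells vanish near $(v,t)$, which proves part 4.

*Step 4: approximate stationary points lie near the axes.* Let $v\in K^\circ$ satisfy $\operatorname{gap}_K(\nabla_v\varphi(v,t),v)\le\varepsilon$. There are three cases.

- If $v$ lies in no tube, then $\nabla_v\varphi=v$. Testing with $0$ gives $\|v\|^2\le\varepsilon$.
- If $v=rn+z$ lies in a tube and $r<0$, then the stage is 9 or 10 and $\chi'(r)\le0$. By (8), testing with $0$ again gives $\|v\|^2\le\varepsilon$.
- If $v=rn+z$ lies in a tube and $r\ge0$, then $rn\in K$. By (8), testing with $rn$ gives $\|z\|^2\le\varepsilon$.

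Thus $v$ is within $\sqrt\varepsilon$ of the origin or of an axis point $rn$ with $r\in I\cap[0,4]$. In stages 9 and 10, we regard the origin as an axis point. For finite $M$, the well with axis $e_M$ in stage 6 does not arise here, because its tube misses $K^\circ$.

*Step 5: proof of part 2.* Suppose that no universal $c_0$ exists. Then there is a sequence of data and points along which both the gap and $G$ tend to zero. By Step 4 and part 3, we may replace each point by the origin or by an axis point.

Pass to a subsequence on which the stage and the type of well are fixed, and on which $\tau$, $r$, and $(n,e_0)$ converge. The value of $G$ is a continuous function of these three numbers. In stages 1–8, the origin is excluded because $G_0,\dots,G_3$ are negative there. For axis points, testing with $5n$ shows that the limit satisfies

$$p_\chi(r)\ge0 .$$

We check that this implies $G\ne0$ in the limit. Stage 1 has no wells.

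- **Stage 2.** Here $r\ge1$, so $G_1>0$.
- **Stage 3.** Here $r\ge1$ and $r\notin[r_1,r_2]$, so $G_1>0$ and $G_2>0$.
- **Stages 4–6.** For $r\ge1$, the function $G_2$ vanishes only at $r_1$ and $r_2$. The relevant profiles are $\psi_1$, $\psi_2$, and convex combinations of $\beta$ and $\psi_1+\psi_2$. Each has $p_\chi<0$ at those of $r_1,r_2$ that lie in its interval. Hence $G_2\ne0$.
- **Stages 7 and 8, axis $e_0$.** Here $r\in[3,4]$ and $r\ne r_2$. Both $G_2$ and $G_3=r^2/49-1/4$ have the sign of $r-r_2$.
- **Stages 7 and 8, other axes.** Since $r\ge1$ and $|(n,e_0)|\le1/100$, we have $G_3>0$. In stage 7, also $r\notin[r_1,r_2]$, so $G_2>0$.
- **Stage 9.** Here $n=e_0$, $r\ge0$, and $p_\chi(r_2)<0$. Thus $r\ne r_2$ and $G_3\ne0$.
- **Stage 10.** Since $p_\omega<0$ on $[0,r_2]$, we have $r>r_2$. Thus $G_3>0$ and $G_4>0$.

Every case contradicts $G\to0$. This proves part 2. □

## References

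[1] K. Ball, *An elementary introduction to modern convex geometry*, in *Flavors of Geometry*, Cambridge Univ. Press, Cambridge, 1997, pp. 1–58.

[2] V. Benci and P.H. Rabinowitz, *Critical point theorems for indefinite functionals*, Invent. Math. 52 (1979), pp. 241–273.

[3] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, *Min-max optimization requires exponentially many queries*, preprint (2026), arXiv:2605.13806.

[4] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier 18 (1968), pp. 115–175.

[5] F.E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math. 4 (1960), pp. 183–191.

[6] M. Chaperon, *Une idée du type « géodésiques brisées » pour les systèmes hamiltoniens*, C. R. Acad. Sci. Paris Sér. I Math. 298 (1984), pp. 293–296.

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), pp. 324–353.

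[8] I.L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952), pp. 170–174.

[9] M. Hintermüller, T. Surowiec, and A. Kämmler, *Generalized Nash equilibrium problems in Banach spaces: Theory, Nikaido–Isoda-based path-following methods, and applications*, SIAM J. Optim. 25 (2015), pp. 1826–1856.

[10] M.D. Hirsch, C.H. Papadimitriou, and S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989), pp. 379–416.

[11] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo 19 (1943), pp. 269–271.

[12] P.K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. 93 (1985), pp. 633–639.

[13] C. Miranda, *Un'osservazione su un teorema di Brouwer*, Boll. Un. Mat. Ital. (2) 3 (1940), pp. 5–7.

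[14] D. Monderer and L.S. Shapley, *Potential games*, Games Econom. Behav. 14 (1996), pp. 124–143.

[15] H. Nikaidô and K. Isoda, *Note on non-cooperative convex games*, Pacific J. Math. 5 (1955), pp. 807–815.

[16] J.S. Pang and G. Scutari, *Nonconvex games with side constraints*, SIAM J. Optim. 21 (2011), pp. 1491–1522.

[17] R. Precup, *Nash-type equilibria and periodic solutions to nonvariational systems*, Adv. Nonlinear Anal. 3 (2014), pp. 197–207.

[18] P.H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, Amer. Math. Soc., Providence, 1986.

[19] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, in *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016, pp. 258–265.

[20] M. Ulbrich and J. Wachter, *On generalized Nash equilibrium problems in infinite-dimensional spaces using Nikaido–Isoda type functionals*, Preprint SPP1962-197, 2022.

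[21] A. von Heusinger and C. Kanzow, *Optimization reformulations of the generalized Nash equilibrium problem using Nikaido–Isoda-type functions*, Comput. Optim. Appl. 43 (2009), pp. 353–377.

[22] G.T. Whyburn, *Topological Analysis*, Princeton Univ. Press, Princeton, 1958.
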